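# On the Sample Complexity of Equivariant Graph Neural Networks With and Without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known generalization bound for $E(n)$-equivariant graph neural networks (EGNNs) is polynomial in the depth if the coordinate update is ε-normalized and exponential if it is not. It also charges more for the spectral norms of early layers. Whether these features belong to the networks or only to the proof has been open. We address this with matching upper and lower bounds for ReLU, SiLU, GELU and softplus networks of width $d$ and depth $L$. With constant spectral norms: i) unnormalized EGNNs have sample complexity $\Theta(d^2L\,2^L)$, against $O(d^2L^3)$ with normalization; ii) on graphs with $n$ nodes, $O(d^2L(L^2+\log n))$ samples suffice even without normalization, so this separation needs enormous graphs; iii) if the network is used as a potential to predict relaxed or free energies, the full separation already occurs on $2^L$ nodes. For these energies, and for general norm bounds $\kappa_\ell$, the sample complexity is $\Theta(d^2L\sum_\ell w_\ell\log\kappa_\ell)$, where $w_\ell=L-\ell+1$ with normalization and $w_\ell=2^{L-\ell}$ without it. The lower bounds hold for every learning algorithm.

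## 1. Introduction

The energy of a molecule does not change when the molecule is rotated, translated or reflected. EGNNs (Satorras et al., 2021) build in this symmetry by passing messages that depend on distances and by moving each node along the vectors to its neighbors. The second operation multiplies a coordinate difference by a learned scalar, so a single layer can square a distance. Garcia Satorras et al. (2021) stabilized it by dividing each difference by its length plus a constant ε.

Karczewski et al. (2024) gave the first generalization bound for EGNNs and drew two conclusions from it. One is that ε-normalization is needed for polynomial dependence on depth. The other is that the logarithm of a spectral norm should be weighted by the distance of its layer from the output, which led them to a new regularizer. They left the statistical effect of the equivariant update as an open question.

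An upper bound cannot establish either conclusion. Their proof measures how sensitive the output is to the weights, and sensitivity need not cost samples: a threshold function is infinitely sensitive and easy to learn. To our knowledge, no matching lower bound for EGNNs was known.

We determine when this sensitivity does cost samples. The answer depends on how the network is used. In *direct prediction*, it is evaluated on the given geometry. In *relaxed prediction*, it serves as a potential, and the prediction is its minimum or its free energy over small displacements of the nodes. Each weight can store a number of bits proportional to the logarithm of the sensitivity. A graph with $n$ nodes can read about $\log n$ of these bits by direct prediction, and at least a constant times $n$ of them by relaxation.

Our contributions are: $i)$ an exponential separation between normalized and unnormalized EGNNs in the setting of Karczewski et al., with the exact order for the unnormalized model; $ii)$ a bound for unnormalized EGNNs that is polynomial in depth, logarithmic in graph size and doubly logarithmic in the spectral norms; $iii)$ the exact order of the sample complexity of relaxed prediction and of the adversarial generalization gap, including the weight of each layer; $iv)$ a proof that no weaker power of the normalizer gives polynomial sample complexity.

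## 2. Related Work

**Generalization of GNNs.** Norm-based upper bounds for message passing were given by Garg et al. (2020) and Liao et al. (2021). Morris et al. (2023) relate the VC dimension to color refinement and bit length, and prove lower bounds. For Pfaffian activations, D'Inverno et al. (2024) obtain upper bounds quadratic in the number of nodes. These results do not cover coordinate updates. See Vasileiou et al. (2025) for a survey.

**Generalization of EGNNs.** The closest work is Karczewski et al. (2024). Our Lemma 4.1 and Proposition 4.1 follow their covering argument, including the doubly exponential recursion of their Appendix I. The lower bounds and the size-dependent upper bound are new.

**Robustness and learned potentials.** Adversarial losses can raise Rademacher complexity by factors that depend on the dimension (Yin et al., 2019). For specially constructed classes, they can destroy uniform convergence (Montasser et al., 2019). Ananth & Yue (2026) show that small energy and force errors need not give accurate sampling. We study a different question: how many labeled structures are needed when the label is itself a relaxed or free energy.

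**Proof techniques.** Storing labels in the digits of weights is the bit-extraction method (Bartlett et al., 1998; 2019). Listing candidate values inside one input resembles lower bounds in multi-instance learning (Sabato & Tishby, 2012). Encoding subset sum in edge lengths goes back to Saxe (1979). Telgarsky (2017) approximated ReLU networks by rational functions using the theorem of Newman (1964). Our main new ingredient is a three-node amplifier that works for every small displacement of its nodes.

## 3. Background

This section defines the models and collects the tools we need from learning theory. Elementary facts about the activations are in Appendix A.

### 3.1. E(n)-Equivariant Graph Neural Networks

A geometric graph $G$ is an undirected graph $(\mathcal V,\mathcal E)$ with node attributes $c_v\in\mathbb R^d$, coordinates $z_v\in\mathbb R^{d_z}$ and edge attributes $a_{uv}=a_{vu}\in\mathbb R$. Let $\mathcal J(v)$ be the set of neighbors of $v$. Start from $h_v^{(0)}=c_v$ and $z_v^{(0)}=z_v$, and write $r^{(\ell)}_{uv}=\|z_u^{(\ell)}-z_v^{(\ell)}\|$. Layer $\ell=0,\dots,L-1$ computes

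$$\mu^{(\ell)}_{u\to v}=\phi^\ell_\mu\big(h_u^{(\ell)},h_v^{(\ell)},r^{(\ell)}_{uv},a_{uv}\big),\qquad h_v^{(\ell+1)}=\phi_h^\ell\Big(h_v^{(\ell)},\sum_{u\in\mathcal J(v)}\mu^{(\ell)}_{u\to v}\Big),\tag{1}$$

$$z_v^{(\ell+1)}=z_v^{(\ell)}+\frac1{|\mathcal J(v)|}\sum_{u\in\mathcal J(v)}\frac{z_v^{(\ell)}-z_u^{(\ell)}}{\gamma(r^{(\ell)}_{uv})}\,\phi_z^\ell\big(\mu^{(\ell)}_{u\to v}\big).\tag{2}$$

The output is $g(G)=\phi_{\rm out}\big(|\mathcal V|^{-1}\sum_vh_v^{(L)}\big)$. We count $\phi_{\rm out}$ as layer $L$, and call the scalar $\phi_z^\ell(\mu^{(\ell)}_{u\to v})$ a *gate*.

The model is *normalized* if $\gamma(r)=r+\varepsilon$ and *unnormalized* if $\gamma\equiv1$. It is *frozen* if (2) is omitted.

### 3.2. Direct and relaxed prediction

The direct prediction is $g(G)$. Let $\mathcal B(G)$ be the set of graphs obtained by moving every node of $G$ by at most $\rho$, keeping the edges and attributes. For a temperature $\tau>0$ and $G'$ uniform in $\mathcal B(G)$, put

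$$F_\tau(G)=-\frac{\tau}{|\mathcal V|}\log\mathbb E\,e^{-|\mathcal V|\,g(G')/\tau},\qquad F_0(G)=\min_{G'\in\mathcal B(G)}g(G').$$

If $g$ is an energy per atom, these are the free energy and the relaxed energy per atom. Labels lie in $[0,1]$, and the *relaxed prediction* is $F_\tau(G)$ clipped to $[0,1]$.

We use the loss $\mathcal L(\hat y,y)=\min\{(\hat y-y)^2,1\}$ of Karczewski et al. The *adversarial loss* is $\max_{G'\in\mathcal B(G)}\mathcal L(g(G'),y)$.

### 3.3. Generalization bounds via covering and shattering

**Definition 3.1** (Capacity). For a class $\mathcal F$ and an i.i.d. sample of size $m$ from $\mathcal D$, let

$$\mathrm{gap}_m=\sup_{\mathcal D}\ \mathbb E\sup_{f\in\mathcal F}\Big[\mathbb E_{\mathcal D}\,\mathcal L(f(G),y)-\frac1m\sum_{i=1}^m\mathcal L(f(G_i),y_i)\Big].$$

The *capacity* of $\mathcal F$ is the least $V$ such that $\mathrm{gap}_m\le\sqrt{V/m}$ for all $m$.

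Empirical risk minimization thus reaches expected excess risk $1/10$ with $100V$ samples.

**Definition 3.2** (Shattering). $\mathcal F$ *shatters* $G_1,\dots,G_N$ if for each $y\in\{0,1\}^N$ some $f\in\mathcal F$ satisfies $|f(G_i)-y_i|\le1/50$ for all $i$.

Let $\mathcal N(\delta)$ be the covering number of a class at radius $\delta$ in $L_2(\mu)$, maximized over finitely supported probability measures $\mu$.

**Lemma 3.1** (Symmetrization and Dudley, 1967). *If a class of losses with values in $[0,1]$ satisfies $\log\mathcal N(\delta)\le V_0\log^2(2/\delta)$ for $0<\delta\le1$, its capacity is $O(V_0)$.*

**Lemma 3.2** (Warren, 1968; Goldberg & Jerrum, 1995; Haussler, 1992). *Suppose a class has $p$ real parameters. Suppose that, for each input, its output is a quotient of polynomials of degree at most $\Delta\ge2$ in the parameters, with nonvanishing denominator. Then its pseudo-dimension is $O(p\log\Delta)$. After clipping to $[-1,2]$, it satisfies $\log\mathcal N(\delta)=O(p\log\Delta\,\log(2/\delta))$ for $0<\delta\le 1$.*

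**Lemma 3.3.** *Suppose $\mathcal F$ shatters $N\ge2$ graphs. Then $\mathrm{gap}_m=\Omega(\min\{1,\sqrt{N/m}\})$ for all $m$. Moreover, every learning algorithm, proper or not, that uses at most $N/2$ samples has expected excess risk above $1/10$ on some distribution.*

The standard proof of Lemma 3.3 is in Appendix B.

## 4. Main results

We fix $D\ge4$, $\beta\ge1$, $d_z\ge2$, $\varepsilon\in(0,1]$, $\rho\in(0,1/100]$ and $\tau\ge0$. Constants $c,C>0$ depend only on these quantities and may change from line to line.

**Assumption 4.1** (Inputs). Degrees lie between $1$ and $D$. Attributes and edge lengths have norm at most $\beta$.

**Assumption 4.2** (MLPs). Each $\phi$ has the form $x\mapsto W_2\psi(W_1x)$. Features, messages and hidden layers have dimension $d$. The activation $\psi$ is ReLU, SiLU, GELU or the shifted softplus $\log((1+e^t)/2)$.

**Assumption 4.3** (Spectral norms and sizes). The *admissible* weights are those whose matrices in layer $\ell$ have spectral norm at most $\kappa_\ell$. We assume $\kappa_\ell\ge\kappa_*$, $L\ge L_*$ and $d_*\le d\le2^L$, for sufficiently large constants $\kappa_*\ge5^8$, $L_*$ and $d_*$. We also assume that $\max_\ell\kappa_\ell$ is attained at some $\ell\le L-3$.

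The number of weights is of order $P=d^2L$. Define

$$R=\sum_{\ell=0}^Lw_\ell\log\kappa_\ell,\qquad w_\ell=\begin{cases}1&\text{frozen},\\ L-\ell+1&\text{normalized},\\ 2^{L-\ell}&\text{unnormalized}.\end{cases}\tag{3}$$

In the normalized case, these are the layer weights in the regularizer of Karczewski et al. We write $V_{\rm dir}(n)$, $V_{\rm rel}(n)$ and $V_{\rm adv}(n)$ for the capacities of direct prediction, relaxed prediction and the adversarial loss on graphs with at most $n$ nodes. The value $n=\infty$ is allowed.

The upper bounds come from a stability estimate and a rational approximation. The lower bounds have three steps: (i) store a table of numbers in the weights; (ii) let each node test an equation, which may involve one entry of the table; (iii) use the coordinate update to magnify any violation.

### 4.1. Lemmata

**Lemma 4.1** (Stability). *For each of the three models there is $\Lambda$, with $\max\{2/\rho,\kappa_0,\dots,\kappa_L\}\le\Lambda\le e^{CR}$, such that the following holds for all admissible weights and all graphs in any $\mathcal B(G)$.*

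*All MLP inputs and edge lengths have norm at most $\Lambda$. Suppose errors of norm at most $\zeta\le1/\Lambda$ are added to the initial coordinates, to each MLP output and to each length passed to $\phi_\mu^\ell$. Then every MLP input, every edge vector and the output change by at most $\Lambda\zeta$.*

The proof is a layerwise recursion (Appendix C). Although $\Lambda$ can be doubly exponential in $L$, rational functions of degree polynomial in $\log\Lambda$ approximate the nonlinearities to accuracy $1/\Lambda$. This gives the next lemma (Appendix D).

**Lemma 4.2** (Rational approximation). *Consider the unnormalized model, a graph $G$ with at most $n$ nodes, and $\delta\in(0,1]$. On the admissible weights, $g(G)$ is within $\delta$ of a rational function of the weights with nonvanishing denominator and degree at most $n(R+\log(1/\delta))^{CL}$.*

For the lower bounds, define a soft absolute value and a soft product by

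$$\nu(t)=\psi(t)+\psi(-t),\qquad\chi(s,t)=\nu(s+t)-\nu(s-t).$$

The soft product is exactly zero when either argument is zero. It therefore selects entries without error, even when $\psi$ is smooth.

**Lemma 4.3** (Storage and local tests). *Let $T=\lfloor L/5\rfloor$. There are a set $\mathcal A$ of at least $cP$ addresses and a number $\eta\in[c4^{-L},\rho/10]$ with the following property. The attribute of a node $v$ can encode a center $\xi_v\in[-5,5]$, a radius $\alpha_v\in[0,1]$ and at most one address. Given a table $x\in[-\eta,\eta]^{\mathcal A}$, let $x_v$ be its entry at the address of $v$, or $0$ if there is none. Put*

$$y_v=\sum_{u\in\mathcal J(v)}\chi\big(r^{(0)}_{uv},a_{uv}\big),\qquad\mathrm{res}_v=\big|\,|y_v-\xi_v-x_v|-\alpha_v\big|.$$

*There are admissible weights, depending on $x$ but not on the graph, under which every node holds $Q_v=\pi_v+\sum_{u\in\mathcal J(v)}\pi_u$ from layer $2T+4$ on. Here $\pi_v=0$ if $\mathrm{res}_v=0$, and always $\pi_v\ge\min\{\mathrm{res}_v,1\}^4/125$. This holds for any choice of gates, and leaves room for a constant number of further features.*

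The construction is in Appendix E.

Call two adjacent nodes $p,p'$ *twins* if both have degree two and their other neighbor is the same node. Twins have the same closed neighborhood, so $Q_p=Q_{p'}$. Set

$$\lambda_\ell=\sqrt{\kappa_\ell},\qquad M=\prod_{\ell\le L-3}\lambda_\ell,\qquad A=e^{R/100}.$$

**Lemma 4.4** (Amplification). *In the normalized and unnormalized models, the network of Lemma 4.3 can be given admissible gates with the following property. Let $p,p'$ be twins at initial distance at least $1/5$, and let $Q=Q_p$. If $Q=0$, then $r^{(L-1)}_{pp'}=0$. In all cases,*

$$r^{(L-1)}_{pp'}\ge\min\{M/2,\ AQ\}.$$

*In the unnormalized model, moreover, $r^{(L-2)}_{pp'}\ge A$ and $r^{(L-1)}_{pp'}\ge AQ$, and the gates before layer $L-2$ depend only on edge lengths.*

The proof (Appendix F) uses the monotonicity of gradients of convex functions, so the motion of the rest of the graph does not matter.

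### 4.2. Generalization bounds

**Proposition 4.1** (Covering bound). *In each of the three models, $V_{\rm dir}(\infty)$, $V_{\rm rel}(\infty)$ and $V_{\rm adv}(\infty)$ are at most $CPR$.*

**Theorem 4.1** (Direct prediction). *For the unnormalized model and $6\le n\le\infty$,*

$$cP\min\{\log n,\ R\}\ \le\ V_{\rm dir}(n)\ \le\ CP\min\{\log n+L\log R,\ R\}.\tag{4}$$

*The two sides match when $\log n\ge L\log R$. In particular,*

$$V_{\rm dir}(\infty)=\Theta\Big(d^2L\sum_{\ell=0}^L2^{L-\ell}\log\kappa_\ell\Big).$$

**Theorem 4.2** (Relaxed prediction and adversarial loss). *For the normalized and unnormalized models and $6\le n\le\infty$,*

$$cP\min\{n,R\}\ \le\ V_{\rm rel}(n),\ V_{\rm adv}(n)\ \le\ CPR.\tag{5}$$

*Hence both capacities are $\Theta\big(d^2L\sum_\ell w_\ell\log\kappa_\ell\big)$ when $n=\Omega(R)$. The lower bound uses connected graphs of degree at most four.*

The lower bounds on $V_{\rm dir}$ and $V_{\rm rel}$ are proved by shattering. By Lemma 3.3, they are also lower bounds on the number of samples that any learning algorithm needs. Appendix G proves the upper bounds, and Appendices H and I prove the lower bounds.

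## 5. Discussion

*Table 1.* Capacity divided by $P=d^2L$, with all $\kappa_\ell=\kappa_*$.

| | frozen | normalized | unnormalized |
|---|---|---|---|
| Direct (Karczewski et al., 2024) | – | $\tilde O(L^2)$ | $2^{O(L)}$ |
| Direct, any graph size | $O(L)$ | $O(L^2)$ | $\Theta(2^L)$ |
| Direct, $n=2^L$ | $O(L)$ | $O(L^2)$ | $O(L^2)$ |
| Relaxed or adversarial, $n\ge2^L$ | $O(L)$ | $\Theta(L^2)$ | $\Theta(2^L)$ |

**ε-normalization.** The second row of Table 1 proves the conclusion of Karczewski et al.: without normalization, no bound that is independent of graph size can be polynomial in depth. The third row limits its meaning. For direct prediction on molecules of realistic size, the exponential gap does not occur, so it cannot explain the benefit seen in experiments.

Among power normalizers, ε-normalization is exactly the threshold (Appendix J).

**Proposition 5.1.** *Let $\gamma(r)=(r+\varepsilon)^\theta$ with $0\le\theta<1$. Then $V_{\rm dir}(\infty)\ge cP(2-\theta)^L$, where $c$ and $L_*$ may also depend on $\theta$.*

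**Direct versus relaxed labels.** The last two rows concern the same networks and, at $n=2^L$, the same graphs. Without normalization, relaxed energies need exponentially more samples than energies at given geometries. The adversarial capacity likewise exceeds the standard one exponentially. Normalization makes all of these quantities polynomial.

**Spectral regularization.** In the normalized model, Theorem 4.2 identifies the layer-weighted sum $R$ with the capacity per parameter of relaxed prediction, up to constants. For example, raise one norm bound to $\kappa$ with $\log\kappa\ge L^2$, and keep the others at $\kappa_*$. Then $V_{\rm rel}(\infty)$ is $\Theta(PL\log\kappa)$ if this is done in layer $0$, and $\Theta(P\log\kappa)$ if it is done in layer $L-3$. No penalty that is symmetric in the layers can track this capacity within constant factors.

**Impact of equivariance.** The frozen model is a message-passing network with lengths as edge features. In the last row of Table 1, adding the equivariant update multiplies the capacity by $\Omega(L)$ with normalization, and by $\Omega(2^L/L)$ without it.

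**Limitations.** The results concern worst-case distributions and exact real arithmetic, and the constants are large. The bounds in (4) need not match when $\log n\ll L\log R$. We do not claim that Proposition 4.1 is tight for direct prediction with the normalized model.

## 6. Conclusion

We proved that ε-normalization reduces the sample complexity of EGNNs exponentially in the depth, for activations used in practice. For direct prediction this requires doubly exponentially large graphs. For relaxed energies, free energies and adversarial losses, graphs with about $R$ nodes suffice, and the capacity per parameter is of the order of $R$. The exact depth dependence of direct prediction on small graphs remains open.

## A. Properties of the activations and MLPs

Write $t_+=\max\{t,0\}$, and let $\Phi$ be the standard normal distribution function.

**(F1)** Each activation is 2-Lipschitz and satisfies $\psi(0)=0$, $\psi(t)-\psi(-t)=t$ and $|\psi(t)-t_+|\le1$.

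For ReLU, SiLU, GELU and softplus, $\nu(t)$ equals $|t|$, $t\tanh(t/2)$, $t(2\Phi(t)-1)$ and $2\log\cosh(t/2)$. For $t>0$, the derivative $\nu'(t)$ is accordingly at least $1$, $\tanh(t/2)$, $2\Phi(t)-1$ and $\tanh(t/2)$. These functions are nonnegative, nondecreasing and concave on $[0,\infty)$, and exceed $2/5$ at $t=1$. Hence $\nu'(t)\ge\frac25\min\{t,1\}$. Since $\nu$ is even and $\nu(0)=0$, two facts follow.

**(F2)** $\nu\ge0$, and $|\nu(s)-\nu(t)|\ge\frac15\min\{\,||s|-|t||,\,1\}^2$.

**(F3)** $\chi(s,0)=\chi(0,t)=0$. The continuous function $\chi(s,1)=\nu(1+s)-\nu(1-s)$ has slope at least $2/5$ on $[-1,1]$.

**(F4)** By (F1), a map $x\mapsto A_0x+\sum_{k=1}^JB_k\psi(A_kx)$ is an MLP, with $W_1=[A_0;-A_0;A_1;\dots;A_J]$ and $W_2=[I,-I,B_1,\dots,B_J]$.

All MLPs constructed below have the form (F4) with $J=O(1)$. A node holds a constant number of *registers*, each a scalar or a vector in $\mathbb R^q$, where $q=\lfloor d/C_0\rfloor$. For a large absolute constant $C_0$, these MLPs fit in width $d$ after padding with zeros. Every block used in layer $\ell$ has norm $O(\lambda_\ell)$, so $\|W_1\|_2,\|W_2\|_2\le C\sqrt{\kappa_\ell}\le\kappa_\ell$.

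Registers not mentioned in a step are copied. A gate is computed as one coordinate of the message and copied by $\phi_z^\ell$.

## B. Proof of Lemma 3.3

Take $\mathcal D$ uniform on the pairs $(G_i,1)$, and let $\delta_i$ be $1/N$ minus the empirical frequency of $G_i$. Some function in the class has loss at least $0.96$ wherever $\delta_i>0$, and at most $0.01$ elsewhere. Since $\sum_i\delta_i=0$, its gap is at least $0.95\sum_i(\delta_i)_+$.

If $m\le N$, the unseen graphs give $\mathbb E\sum_i(\delta_i)_+\ge(1-1/N)^m\ge1/4$. If $m>N$, the centered binomial variable $m\delta_i$ has variance $s^2\ge m/(2N)\ge 1/2$ and fourth moment at most $3s^4+s^2\le5s^4$. Hölder's inequality gives $\mathbb E|m\delta_i|\ge s/\sqrt5$, so $\mathbb E\sum_i(\delta_i)_+\ge c\sqrt{N/m}$. This argument uses only the two levels of the loss, so it applies to the adversarial loss as well.

For the second claim, draw $y\in\{0,1\}^N$ uniformly and take $\mathcal D$ uniform on the pairs $(G_i,y_i)$. At least half of the graphs are unseen, and on these every prediction has expected loss at least $1/4$. So for some $y$ the expected risk is at least $1/8$, while the class contains a function of risk at most $1/2500$. ∎

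## C. Proof of Lemma 4.1

An MLP in layer $\ell$ vanishes at $0$ and is $K$-Lipschitz, where $K=2\kappa_\ell^2$. Let $\Gamma_\ell=C\kappa_\ell^4$ with $C$ large. Put $p=2$ for the unnormalized model and $p=1$ otherwise.

*Magnitudes.* Suppose $B_\ell\ge1$ bounds the features, edge lengths and edge attributes entering layer $\ell$. We may take $B_0=\beta+1$. Messages then have norm at most $2KB_\ell$, gates at most $2K^2B_\ell$, and new features at most $K(1+2DK)B_\ell$. The vector multiplying a gate in (2) has norm at most $B_\ell^{p-1}$. Hence $B_{\ell+1}=\Gamma_\ell B_\ell^p$ bounds all these quantities and the new lengths.

*Errors.* Suppose $E_\ell\in[\zeta,1]$ bounds the errors in the features and coordinates entering layer $\ell$, with $E_0=\zeta$. The errors are then at most $2E_\ell$ for edge vectors, $3E_\ell$ for lengths, $6KE_\ell$ for messages, $7K^2E_\ell$ for gates and $8DK^2E_\ell$ for new features.

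The map $\mathbf r\mapsto\mathbf r/\gamma(\|\mathbf r\|)$ is $(1/\varepsilon)$-Lipschitz, and its value on a perturbed edge vector has norm at most $3B_\ell$. Each summand in (2) therefore changes by at most $(21+4/\varepsilon)K^2B_\ell E_\ell$. So we may take $E_{\ell+1}=\Gamma_\ell B_\ell E_\ell$, or $E_{\ell+1}=\Gamma_\ell E_\ell$ in the frozen model. The mean readout increases neither magnitudes nor errors, so the recursions also cover layer $L$.

*Solving the recursions.* We have $\log\Gamma_\ell\le C\log\kappa_\ell$, and $\log B_\ell\le C\sum_{k\le\ell}p^{\ell-k}\log\kappa_k$ for $\ell\le L$. When the coordinates move, this gives

$$\sum_{\ell=0}^L\log B_\ell\le C\sum_{k=0}^L\big(1+p+\dots+p^{L-k}\big)\log\kappa_k\le 2CR.$$

In all three models, $B_{L+1}$ and $E_{L+1}/\zeta$ are thus at most $e^{CR}$. Take $\Lambda$ to be the maximum of these two numbers and $2/\rho$. The condition $\zeta\le1/\Lambda$ ensures that $E_\ell\le1$ throughout. ∎

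## D. Proof of Lemma 4.2

We use two classical results.

- There is an even rational function of degree $O(k)$ within $3e^{-\sqrt k}$ of $|t|$ on $[-1,1]$ (Newman, 1964).
- A function holomorphic and bounded by $B$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval is, on that interval, within $2B\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ (Trefethen, 2013, Theorem 8.2).

*Scalar approximations.* Let $H\ge2$. By rescaling, $|t|$ is within $1/H$ on $[-H,H]$ of a rational function of $t^2$ of degree $O(\log^2H)$. This handles ReLU. It also handles lengths, as functions of squared lengths.

For the other activations, (F1) gives $\psi(t)=t_++\psi(-|t|)$. As $s\to\infty$, the function $\psi(-s)$ approaches a limit at rate $O(e^{-s/2})$. It is holomorphic and $O(1+|s|)$ on the strip $|\operatorname{Im}s|\le1$. With $U=C\log H$, we may therefore replace $|t|$ in $\psi(-|t|)$ by

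$$\min\{|t|,U\}=|t|+U-\tfrac12\big(|t-U|+|t+U|\big)$$

at a cost of $1/(3H)$.

Taking $\varrho=1+c/U$ gives a polynomial of degree $O(\log^2H)$ within $1/(3H)$ of $\psi(-s)$ on $[-1,U+1]$. Replace each absolute value, including the one in $t_+$, by a rational function with error at most $1/(100H)$. The argument of the polynomial stays in $[-1,U+1]$. Since $\psi$ is 2-Lipschitz, the result is within $1/H$ of $\psi$ on $[-H,H]$, and it has degree $O(\log^4H)$.

*The network.* Use these approximations for all activations and lengths, with $H=2d\Lambda^2/\delta$. Put $\zeta=\delta/\Lambda$ and argue by induction along the computation. If all earlier errors are at most $\zeta$, Lemma 4.1 bounds the current MLP input or edge length by $2\Lambda$. Preactivations are then at most $2\Lambda^2\le H$, and the new error is at most $\Lambda\sqrt d/H\le\zeta$. Thus no pole is met, and the output error is at most $\delta$.

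*The degree.* A sum or product of $j$ rational functions of degree at most $\Delta$ has degree at most $j\Delta$. Composing with a univariate rational function of degree $k$ gives degree at most $k\Delta$. Denominators remain nonvanishing, because no pole is met. Each layer therefore multiplies the degree by at most $(d\log H)^C$, and the mean readout multiplies it by at most $n$. Finally, $d\le2^L\le R$ and $\log H\le C(R+\log(1/\delta))$. ∎

## E. Proof of Lemma 4.3

Let $\mathcal A=\{0,\dots,T-1\}\times\{1,\dots,q\}^2$ and $\eta=\rho/(10q^2)$. A node with address $(t,i,j)$ starts with the vector registers $\mathbf e_i$, $\mathbf e_j$ and $(t/T)\mathbf e_j$. A node without an address has zero vectors there. Every node also holds $1$, $\xi_v$ and $\nu(\alpha_v)$. We divide the attributes by an absolute constant to meet Assumption 4.1, and layer $0$ undoes this scaling.

*Layers $0,\dots,T-1$.* Layer $0$ sends the messages $\chi(r^{(0)}_{uv},a_{uv})$ and stores their sum $y_v$. Each of these $T$ layers doubles the second and third vector registers. These end as $2^T\mathbf e_j$ and $Kt\,\mathbf e_j$, where $K=2^T/T$.

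*Layer $T+t'$, for $0\le t'<T$.* For $o\in\{-1,0,1\}$, the vector $K(t-t'+o)\mathbf e_j$ is a combination of these two registers with coefficients in $[-1,1]$ that do not depend on the address. Since $\psi(0)=0$, the layer can add $\mathsf B_{tt'}U_{t'}\mathbf e_j$ to an accumulator $\mathbf u\in\mathbb R^q$. Here $U_{t'}$ is any $q\times q$ matrix of norm at most $1$, and

$$\mathsf B_{tt'}=\frac{\psi(K(t-t'+1))-2\psi(K(t-t'))+\psi(K(t-t'-1))}{K}.$$

For ReLU, $\mathsf B$ is the identity matrix. In general, (F1) gives $\|\mathsf B-I\|_{\infty\to\infty}\le4T/K\le1/2$, so $\|\mathsf B^{-1}\|_{\infty\to\infty}\le2$.

*Layer $2T$.* Apply $\chi$ coordinatewise to $\mathbf u$ and the first vector register, and average the coordinates. By (F3), the result is $0$ at a node without an address. At address $(t,i,j)$ it is

$$\frac1q\,\chi\Big(\sum_{t'}\mathsf B_{tt'}(U_{t'})_{ij},\ 1\Big).\tag{6}$$

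By (F3), there is $u_{tij}$ with $\chi(u_{tij},1)=qx_{tij}$ and $|u_{tij}|\le\frac52q\eta$. For each $(i,j)$, solve $\sum_{t'}\mathsf B_{tt'}(U_{t'})_{ij}=u_{tij}$. The entries of $U_{t'}$ are then at most $5q\eta$ in absolute value, so $\|U_{t'}\|_2\le5q^2\eta\le1$. With this choice, (6) equals $x_v$ exactly.

*Layers $2T+1$, $2T+2$ and $2T+3$.* The first two compute

$$\pi_v=\nu\big(\nu(y_v-\xi_v-x_v)-\nu(\alpha_v)\big),$$

and the third computes $Q_v$. If $\mathrm{res}_v=0$ then $\pi_v=0$. Two applications of (F2) give the lower bound on $\pi_v$. No step after layer $0$ reads a length, so the gates do not affect $Q_v$. ∎

## F. Proof of Lemma 4.4

Let $v$ be the common neighbor of the twins. Put $\mathbf r=z_p-z_{p'}$ and $r=\|\mathbf r\|$, and mark values after one layer with $+$. Suppose that the gate on each edge into $p$ or $p'$ is the same function $\varphi$ of the length of that edge. Define $J(\mathbf a)=\mathbf a\,\varphi(\|\mathbf a\|)/\gamma(\|\mathbf a\|)$. By (2),

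$$\mathbf r^+=\mathbf r+J(\mathbf r)+\tfrac12\big[J(z_p-z_v)-J(z_{p'}-z_v)\big].\tag{7}$$

In particular, $\mathbf r=0$ implies $\mathbf r^+=0$.

If $j(s)=s\varphi(s)/\gamma(s)$ is continuous and nondecreasing on $[0,\infty)$ with $j(0)=0$, then $J$ is the gradient of a convex function. The bracket in (7) then has nonnegative inner product with $\mathbf r$. This gives two operations.

- *Expansion.* With such a gate, $r^+\ge j(r)$.
- *Collapse.* Use the gate $Q-\frac23\gamma(s)$, with $Q$ read from the receiving node. This gate is linear in the inputs of $\phi_\mu^\ell$. Its second term contributes exactly $-\mathbf r$ to (7). Applying the convexity argument to its first term gives $r^+\ge Qr/\gamma(r)$. If $Q=0$, then $r^+=0$.

Let $R'=\sum_{\ell\le L-3}w_\ell\log\kappa_\ell$. The last three weights $w_\ell$ sum to at most $7$, and all others are at least $4$. Assumption 4.3 therefore gives $R\le3R'$, so $\log A\le R'/32$.

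In both models we keep a register equal to $M_\ell=\prod_{k<\ell}\lambda_k$ on entering layer $\ell\le L-2$. From then on it holds $M_{L-2}=M$.

*Unnormalized model.* In layers $\ell\le L-3$, expand with $\varphi(s)=\lambda_\ell s$, so that $r^+\ge\lambda_\ell r^2$. Since $\kappa_0\ge5^8$,

$$\log r^{(L-2)}\ge-2^{L-2}\log5+\sum_{\ell\le L-3}2^{L-3-\ell}\log\lambda_\ell\ge-\frac{R'}{32}+\frac{R'}{16}\ge\log A.$$

Collapsing in layer $L-2$ proves the claims.

*Normalized model.* Use zero gates before layer $2T+4$, and collapse in that layer. The new distance is at least $Q/6$, and it is $0$ if $Q=0$.

In layers $2T+5\le\ell\le L-2$, expand with the constant gate $M_\ell$. A zero distance stays zero, and in general $r^+\ge\frac12M_\ell\min\{r,1\}$. Since $M_\ell\ge4$, induction gives

$$r^{(L-1)}\ge\min\Big\{\frac M2,\ \frac Q6\prod_{\ell=2T+5}^{L-2}\sqrt{M_\ell}\Big\}.$$

For $k\le L-3$, the factor $\lambda_k$ occurs in $\min\{L-2-k,\ L-2T-6\}\ge w_k/4$ of these $M_\ell$. The logarithm of the product is therefore at least $R'/16\ge\log(6A)$. ∎

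## G. Proofs of the upper bounds

*Proposition 4.1.* By volume comparison, a ball of radius $\kappa$ in a $k$-dimensional normed space has an $s$-net of size at most $(1+2\kappa/s)^k$. Apply this to each weight matrix in the spectral norm, with $s=\delta/(4\Lambda^3)$.

Replacing the weights by their nearest net points changes each MLP by at most $4\Lambda^2s=\delta/\Lambda$ on inputs of norm at most $\Lambda$. By Lemma 4.1, $g$ changes by at most $\delta$, uniformly over all graphs and their displacements. The logarithm of the size of the net is at most $CP(R+\log(1/\delta))$.

The maps $g\mapsto F_\tau$ and clipping are 1-Lipschitz in the supremum norm. The standard and adversarial losses are 2-Lipschitz. Lemma 3.1 completes the proof, and also gives the upper bound in (5). ∎

*Upper bound in (4).* Clipping $g$ to $[-1,2]$ does not change the loss. Apply Lemma 3.2 to the approximations of Lemma 4.2, using accuracy and covering radius $\delta/4$. The loss class then satisfies

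$$\log\mathcal N(\delta)\le CP(\log n+L\log R)\log^2(2/\delta).$$

Now apply Lemma 3.1, and take the minimum with Proposition 4.1. ∎

## H. Proof of the lower bound in Theorem 4.1

We begin with an encoding that Appendix I also uses. Let $1\le b\le(\log A)/20=R/2000$ be an integer. For $\sigma\in\{\pm1\}^b$, put

$$\langle\sigma\rangle=\eta\sum_{s=1}^b\sigma_s2^{-s}\in[-\eta,\eta].$$

Distinct sign vectors have values at least $2\eta2^{-b}$ apart. Given a labeling of $\mathcal A\times\{1,\dots,b\}$, store $x_{\mathsf a}=\langle\sigma^{\mathsf a}\rangle$ at each address $\mathsf a$, where $\sigma^{\mathsf a}_k=+1$ exactly when $(\mathsf a,k)$ has label $1$.

Put $Q_*=(\eta4^{-b})^4/125$. Then $\log(1/Q_*)\le6b+CL$. Since $R\ge L^2/2$ and $L$ is large,

$$Q_*\sqrt A\ge1.\tag{8}$$

*The graphs.* Take $b=\min\{\lfloor\log_2(n/3)\rfloor,\lfloor R/2000\rfloor\}$. The graph $G_{\mathsf a,k}$ is a disjoint union of equilateral triangles of side $1/4$, one for each $\sigma$ with $\sigma_k=+1$. It has $3\cdot2^{b-1}\le n$ nodes.

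All edge attributes and radii are $0$. One node of the triangle for $\sigma$ has address $\mathsf a$ and center $-\langle\sigma\rangle$. The other two have no address and center $0$. By Lemma 4.3, all three nodes hold the same value $Q$. It is $0$ if $\sigma=\sigma^{\mathsf a}$, and at least $Q_*$ otherwise.

*The network.* Use the gates of Lemma 4.4. Any two nodes of a triangle are twins. On entering layer $L-1$, the triangle with $\sigma=\sigma^{\mathsf a}$, if present, has all sides $0$. By (8), every other triangle has sides at least $AQ_*\ge\sqrt A$.

On entering layer $L-2$, all edges have a common length $r_*\ge A$ that depends only on the norm bounds. In that layer we also send the message $\sqrt A\,r_{uv}/(2r_*)$, whose coefficient is at most $1$. Summing these messages stores $\sqrt A$ at every node.

In layer $L-1$, each node sums the messages $\psi(\sqrt A-r_{uv})$. Let $\bar o$ be the mean of these sums. If $\sigma^{\mathsf a}_k=-1$, no triangle matches, and (F1) gives $\bar o\le2$. If $\sigma^{\mathsf a}_k=+1$, exactly one triangle matches. Since $\sqrt A\ge125\cdot4^{4b}$ by (8), we then have

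$$\bar o\ge6\sqrt A/|\mathcal V|-2\ge102.$$

The output $g=[\psi(\bar o-2)-\psi(\bar o-102)]/100$ is therefore within $1/50$ of the label of $(\mathsf a,k)$. The graphs do not depend on the labeling, so we have shattered $|\mathcal A|\,b\ge cP\min\{\log n,R\}$ of them. Lemma 3.3 completes the proof. ∎

## I. Proof of the lower bound in Theorem 4.2

Use the encoding of Appendix H with $b=\min\{\lfloor n/3\rfloor-1,\lfloor R/2000\rfloor\}$. Instead of listing all sign vectors, we let the relaxation search for the right one.

*The graphs.* The graph $G_{\mathsf a,k}$ has a path $v_0,\dots,v_b$ laid out along a line, with a pair of twins attached to each $v_s$. All edges have length $1/4$. Path edges have attribute $1$, and the other edges have attribute $0$. The graph is connected, has degree at most four, and has $3(b+1)\le\min\{n,R\}$ nodes.

Twins have no address and have center and radius $0$. By (F3), their residuals always vanish. Let $y^0_s$ be the value of $y_{v_s}$ before any displacement, and note that $0\le y_s^0\le4$. The path nodes have the following attributes.

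| node | address | center | radius |
|---|---|---|---|
| $v_0$ | $\mathsf a$ | $y_0^0$ | $0$ |
| $v_k$ | none | $y_k^0+(-1)^k\eta2^{-k}$ | $0$ |
| other $v_s$ | none | $y_s^0$ | $\eta2^{-s}$ |

For $G'\in\mathcal B(G_{\mathsf a,k})$, put $\Delta_s=y_{v_s}-y_s^0$. Only path edges contribute to $y_{v_s}$, and each contributes equally to its two ends. Hence $\sum_s(-1)^sy_{v_s}=0$ for every geometry, which gives

$$\Delta_0=\sum_{s=1}^b(-1)^{s-1}\Delta_s.\tag{9}$$

Write $\sigma=\sigma^{\mathsf a}$.

**Claim 1.** *If $\sigma_k=-1$, there is a geometry $G^*$ that moves each node by at most $\rho/2$ and has all residuals zero.*

For $0\le s<b$, change the length $r$ of the edge $v_sv_{s+1}$ so that $\chi(r,1)$ changes by $(-1)^s\eta\sum_{s'>s}\sigma_{s'}2^{-s'}$. By (F3), this requires a change in length of at most $\frac52\eta2^{-s}$. Sliding the path nodes along their line realizes all these changes, with displacements at most $5\eta\le\rho/2$. We obtain $\Delta_0=\langle\sigma\rangle$, and $\Delta_s=(-1)^{s-1}\sigma_s\eta2^{-s}$ for $s\ge1$. Every residual vanishes.

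**Claim 2.** *If $\sigma_k=+1$, then in every $G'\in\mathcal B(G_{\mathsf a,k})$ some pair of twins has $Q\ge Q_*$.*

For each $s\ge1$, there is a sign $\sigma'_s$ with $|(-1)^{s-1}\Delta_s-\sigma'_s\eta2^{-s}|=\mathrm{res}_{v_s}$, and we can take $\sigma'_k=-1$. Also, $|\Delta_0-\langle\sigma\rangle|=\mathrm{res}_{v_0}$. By (9),

$$\sum_{s=0}^b\mathrm{res}_{v_s}\ge|\langle\sigma\rangle-\langle\sigma'\rangle|\ge2\eta2^{-b}.$$

So some path node has residual at least $\eta4^{-b}$. Lemma 4.3 gives the claim for its twins.

*The network.* Twins are at distance at least $1/4-2\rho\ge1/5$ in every $G'$, so Lemma 4.4 applies. Give each node one more attribute $\omega_v$, equal to $1/2$ on twins and $-1/2$ on the path. Multiply it by $\lambda_\ell$ in each layer $\ell\le L-3$, so that it becomes $M\omega_v$.

In layer $L-1$, each node sums the messages

$$\psi(M_{uv})-\psi(M_{uv}-r_{uv}),\qquad M_{uv}=M(\omega_u+\omega_v).$$

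By (F1), such a message is within $2$ of $\min\{r_{uv},M\}$ on an edge between twins, and within $2$ of $0$ on any other edge. The mean $\bar o$ of the sums therefore satisfies

$$\Big|\,\bar o-\frac2{|\mathcal V|}\sum_{\text{twins }\{p,p'\}}\min\{r^{(L-1)}_{pp'},M\}\Big|\le8.\tag{10}$$

Let $\kappa=\max_\ell\kappa_\ell$. We have $M\ge625^{L-3}\sqrt\kappa$, $\sqrt\kappa\ge\log^2\kappa$ and $L^2/2\le R\le2^{L+1}\log\kappa$. For large $L$, it follows that

$$\min\{M/2,\ \sqrt A\}\ge2^LR^2.\tag{11}$$

Put $H=2^LR$ and define the output by

$$g=1-\psi(H-\bar o)/50.$$

This is admissible, because $H$ is obtained from the register $M$ with a coefficient at most $1$.

*Label $1$.* By Claim 2, Lemma 4.4, (8) and (11), every $G'$ has twins whose final distance is at least $2^LR^2$. Since $|\mathcal V|\le R$, inequality (10) gives $\bar o\ge2H-8\ge H$. Thus $|g(G')-1|\le1/50$ throughout $\mathcal B(G_{\mathsf a,k})$, and the relaxed prediction is within $1/50$ of $1$.

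*Label $0$.* For the geometry $G^*$ of Claim 1, all twin distances collapse to $0$. So $\bar o\le8$ and $g(G^*)\le1-(H-9)/50<0$. This settles the case $\tau=0$.

Now let $\tau>0$. By Lemma 4.1, $g(G')\le g(G^*)+1$ whenever every node of $G'$ is within $1/\Lambda\le\rho/2$ of its position in $G^*$. This event has probability at least $\Lambda^{-d_z|\mathcal V|}$. Hence

$$F_\tau(G_{\mathsf a,k})\le2-\frac{H-9}{50}+\tau d_z\log\Lambda\le0,$$

because $\log\Lambda\le CR$, $H=2^LR$ and $L$ is large. The relaxed prediction is therefore $0$.

We have shattered $|\mathcal A|\,b\ge cP\min\{n,R\}$ graphs, which bounds $V_{\rm rel}(n)$ by Lemma 3.3. Against the target $y=1$, the adversarial loss is at most $1/2500$ in the first case and equals $1$ in the second. Appendix B then gives the same bound for $V_{\rm adv}(n)$. ∎

## J. Proof of Proposition 5.1

Use the triangles of Appendix H, and expand with the gate $\lambda_\ell r$ in layers $\ell\le L-3$. For $r\ge1/4$ we have $\gamma(r)\le5r^\theta$. Since $\lambda_\ell\ge625$, equation (7) gives $r^+\ge125\,r^{2-\theta}$. So $r^{(1)}>e$, and the common length $r_*$ entering layer $L-2$ satisfies $\log r_*\ge(2-\theta)^{L-3}$.

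Because $r_*$ is known, the collapse gate can be written as $Q_v-\frac{2\gamma(r_*)}{3r_*}\,r_{uv}$, which is linear with bounded coefficients. The resulting length is $0$ if $Q=0$. It is always at least $AQ$, where now $A=r_*^{1-\theta}/5\le r_*$.

Take $b=\lfloor(\log A)/20\rfloor\ge c(2-\theta)^L$. For large $L$, inequality (8) holds, and the rest of Appendix H applies unchanged. ∎
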